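# SELF-DUAL PROGRAMS SMALLER THAN THE COMBINED PROBLEM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Dorn [5] introduced a self-dual quadratic program with a positive definite matrix. Cottle [4] extended it to semi-definite matrices and showed that a program and its dual combine into one of this kind. If the program has $n$ variables and $m+n$ inequalities, the combined problem has order $m+n$. The symmetrizations of Gale, Kuhn and Tucker [8], of Ye, Todd and Mizuno [13], and of Adler and von Stengel [1] likewise join a linear program or a game to its whole dual.

This paper asks whether that much is needed: what is the least order of a self-dual program which contains a given program? For almost every constraint matrix, the answer is less than $m+n$ by an amount proportional to $\min(m,n,\sqrt{m+n})$, up to an additive constant.

The two programs to be compared are:

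GUEST PROBLEM

(1a) Minimize $f(x)=x'Cx+p'x$

(1b) subject to $g_i(x)=a_i'x+b_i\ge 0,\quad i=1,\dots,m+n$;

SELF-DUAL HOST PROBLEM

(2a) Minimize $z'w$

(2b) subject to $w=Bz+q$,

(2c) $z\ge0$ and $w\ge 0$.

### Notation and Terminology

All data are real, a prime denotes transposition, and $m,n\ge1$. The $n\times n$ matrix $C$ is symmetric and positive semi-definite. The matrix $A$ with rows $a_i'$ has rank $n$. It is *in general position* if every $n$ of its rows are independent. For sets $S$ and $Z$ of indices, $A_S$ consists of the rows in $S$, and
$$L_Z=\{x: a_j'x=0 \text{ for } j\in Z\}.$$

The $N\times N$ matrix $B$ is positive semi-definite but need not be symmetric, and $N$ is the *order* of the host. Thus (2) is problem (13) of [4]. When $B$ is skew symmetric it is the formally self-dual linear program (17) of [4]. The $2N$ numbers $z_i,w_i$ are the *coordinates* of the host, and $z_i$ and $w_i$ are *mates*.

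The host *contains* the guest if its coordinates can be classified as *fixed*, *kept* and *dropped* so that the following holds. There is an affine bijection from $R^n$ onto the set of solutions of (2b) whose fixed coordinates vanish. Under this bijection the kept coordinates become positive multiples of the $g_i$, one for each $i$, and $z'w$ becomes $f$ plus a constant.

For example, change variables so that (1b) reads $A_0x+b_0\ge0$, $x\ge0$, and put
$$B=\begin{pmatrix}0&A_0\\-A_0'&C\end{pmatrix},\qquad q=\begin{pmatrix}b_0\\p\end{pmatrix},\qquad z=\begin{pmatrix}y\\x\end{pmatrix}.$$
This is the combined problem of [4] with $C^*=0$. It contains (1): fix $y$ and drop the mates of $x$.

The *saving* $\sigma$ of a guest is $m+n$ minus the least order of a host containing it. Thus $\sigma\ge0$. Put
$$\tau=\min(m,\,n,\,\sqrt{m+n}).$$
The results are:

(i) for each $C$ and almost every $A$, $\sigma\le\tau$;

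(ii) for every $A$ in general position, $\sigma\ge\kappa\tau-7$, where $\kappa>0$ is an absolute constant;

(iii) for each $C$, $\sigma\ge\tau-5$ on a nonempty open set of matrices $A$;

(iv) for $A$ with independent standard normal entries, $\sigma\ge(\tfrac12-o(1))\tau-3$ with probability tending to one as $m+n\to\infty$.

In (ii)–(iv) the host can be taken skew symmetric when $C=0$. When the constraint set of the guest is a polytope, it can be made a face of the constraint set of the host.

Containment is a structural relation. The combined problem also solves its guest, and no such claim is made for the smaller hosts. The constant $\kappa$ obtained here is very small, and its best value is not determined.

The closest earlier work known to me concerns enlarging a point set to one that equals its own Gale transform (Eisenbud and Popescu [6]) and lengthening a code to a self-orthogonal one (Kim, Kim and Lee [9]). Signs and objective functions play no part there. The dimension count behind (i) is of the kind used for Ledermann's bound in factor analysis [11]. The main difficulty in (ii) is that an inequality may be multiplied only by a positive number.

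A *matching* is a set of $k$ disjoint pairs of indices, and $S$ denotes the set of its $2k$ members. Given positive weights $c=(c_{ij})$ on the pairs, $J(c)$ is the symmetric $2k\times2k$ matrix with $c_{ij}$ in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. A nondegenerate quadratic form is *split* if its positive and negative indices are equal. A subspace on which a form vanishes is *isotropic*. The form of $J(c)$ is split, and $J(c)^{-1}=J(1/c)$.

## II. The Lower Bound

A host of small order must make many constraints of the guest mates of one another. This forces a certain quadratic form to be degenerate.

**LEMMA 1:** *Suppose (1) is contained in a host of order $m+n-s$, where $s\ge1$. Then there exist a matching with positive weights $c$, a set $Z$ disjoint from $S$, and an $s$-dimensional subspace $R\subset L_Z$, such that $A_S$ is injective on $R$ and*
$$\tilde x'\,\big(A_S'J(c)A_S-C\big)\,x=0\qquad(\tilde x\in L_Z,\ x\in R).\tag{3}$$

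PROOF: The pairs of mates in which both are kept define a matching, with $k$ pairs, say. Let $Z$ index the kept coordinates whose mates are dropped. Let $d$ be the number of pairs with both mates dropped, and $d^*$ the number with both fixed. Exactly $m+n-k$ pairs contain a kept coordinate, so
$$s\le k-d-d^*.\tag{4}$$
Comparing the quadratic parts of $z'w$ and $f$ gives
$$x'Cx=x'A_S'J(c)A_Sx+\sum_{j\in Z}(a_j'x)\lambda_j(x)+\sum_{t=1}^d\mu_t(x)\nu_t(x),\tag{5}$$
where $c>0$ and $\lambda_j,\mu_t,\nu_t$ are the linear parts of dropped coordinates.

From each pair outside the matching select one coordinate. Take a fixed one if there is any, otherwise the kept one if there is one, and otherwise either. Let $\mathcal L=\{(z,Bz)\}$, and let $\mathcal L_0$ be its subspace on which the selected coordinates vanish. Let $T$ be the projection of $\mathcal L_0$ onto the $2k$ matched coordinates.

The Euclidean orthogonal complement of $T$ is the projection of the part of $\mathcal L^\perp=\{(-B'y,y)\}$ on which the mates of the selected coordinates vanish. On $\mathcal L^\perp$ the sum of the products of mates is $-y'By\le0$. Hence a split form in $2k$ variables is nonpositive on $T^\perp$. It follows that $\dim T^\perp\le k$, and so $\dim T\ge k$.

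Now require also that the unselected coordinates vanish in the $d+d^*$ pairs counted above. By (4), the resulting subspace of $\mathcal L_0$ has a projection of dimension at least $s$. All fixed coordinates vanish on it, so it corresponds to a subspace of $R^n$. That subspace lies in $L_Z$, is annihilated by every $\mu_t$ and $\nu_t$, and has an image under $A_S$ of dimension at least $s$. Choose $R$ inside it. Polarizing (5) gives (3).

**THEOREM 1:** *Every guest has $\sigma\le\min(m,n)$. For each $C$ there is a set of matrices $A$ of measure zero, outside which*
$$\sigma(\sigma+1)\le m+n$$
*for all $p$ and $b$. Outside that set, therefore, $\sigma\le\tau$.*

PROOF: A host has order at least $n$, so $\sigma\le m$. Lemma 1 gives $\sigma\le n$.

Fix a matching of $k$ pairs, a set $Z$ disjoint from it, the rows $A_Z$, and an integer $s\ge 1$ with $s(s+1)>2k$. Let $\ell=\dim L_Z$. Let $X$ be the restriction of $A_S$ to $L_Z$; it ranges over a space of dimension $2k\ell$.

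For given $c$ and $R$, the left side of (3) lies in the space of bilinear forms on $L_Z\times R$ that are symmetric on $R\times R$. This space has dimension $s(\ell-s)+s(s+1)/2$. The derivative of (3) with respect to $X$, in the direction $\Delta$, is
$$(\tilde x,x)\mapsto(\Delta\tilde x)'J(c)Xx+(X\tilde x)'J(c)\Delta x .$$
If $X$ is injective on $R$, so is $J(c)X$, and the derivative is onto. Indeed, $\Delta$ can be chosen on $R$ to produce any symmetric form on $R\times R$, and then on a complement of $R$ to produce the remaining entries.

The subspace $R$ has $s(\ell-s)$ parameters and $c$ has $k$. The triples $(X,c,R)$ allowed by Lemma 1 thus form a semialgebraic set of dimension at most
$$2k\ell+k-s(s+1)/2<2k\ell .$$
The matrices $X$ which occur have measure zero. Apply Fubini's theorem, and take the union over the finitely many matchings, sets $Z$ and values of $s$. Since $2k\le m+n$, the proof is complete.

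REMARK: An exceptional set is unavoidable. A guest which is already of the form (2) has $m=n$ and $\sigma=n$.

REMARK: The formally self-dual quadratic program (18) of [4] has additional unrestricted variables $Y$. Its slack is $W=\bar CY+\bar AX+q$, and its objective is
$$X'W+\tfrac12(X-Y)'\bar C(X-Y).$$
Containment in it can be defined as before, with $(X,\bar CY)$ as the variable point. Lemma 1 remains true. One applies its proof to the directions with $Y=X$, for which $B=\bar A+\bar C$, and the extra term then disappears on polarizing. So these hosts too have order at least $m+n-\sqrt{m+n}$, for each $C$ and almost every $A$.

## III. Construction of Hosts

An identity such as (5) is also sufficient for containment, at the cost of one more pair of mates.

**LEMMA 2:** *Let $h$ pairs of affine functions on $R^n$ be given. Assume that their linear parts have no common nonzero null vector, and that the sum of the $h$ products is $f$ plus a constant. Let $u$ further affine functions be given. Then there is a program (2) of order $2h+u-n$ with the following property. When certain coordinates are set to zero, the solutions of (2b) form an affine copy of $R^n$, on which the other coordinates are the $2h+u$ given functions and $z'w$ is $f$ plus a constant. If $C=0$, then $B$ is skew symmetric.*

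PROOF: Write $Q$ for the split form $z'w$ in any number of pairs. The linear parts of the paired functions embed $R^n$ as a subspace $L\subset R^{2h}$ on which $Q\ge0$. Hence $d=h-n\ge0$.

Let $\rho\le n$ be the nullity of $Q$ on $L$. The $Q$-orthogonal complement of $L$ has positive index $h-n$ and negative index $h-\rho$. It therefore contains a split subspace $V$ of dimension $2d$, and $V\cap L=0$. Choose a linear bijection $\phi:V\to R^{2d}$ with $Q(\phi v)=-Q(v)$, and put
$$\mathcal L=\{(l+v,\ \phi v): l\in L,\ v\in V\}\subset R^{2(h+d)} .$$
This subspace has dimension $n+2d=h+d$. On it $Q$ equals $Q(l)\ge0$, and its last $2d$ coordinates vanish exactly on $L$. Translate $\mathcal L$ by the constant terms of the paired functions, with zeros in the last $2d$ places.

Parametrize $\mathcal L$ by square matrices, as $z=Pt$ and $w=P^*t$. If $z+w=0$ then $Q=-z'z$, so $z=w=0$. Hence $P+P^*$ is nonsingular. Expanding its determinant by rows shows that some choice of one mate from each pair gives independent coordinates on $\mathcal L$. Rename the chosen coordinates $z$. The translate is then $w=Bz+q$, where $z'Bz\ge0$ for all $z$, and $z'Bz=0$ for all $z$ if $C=0$. The order is $h+d=2h-n$.

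Finally, extend a further function from the embedded $R^n$ to an affine function $\alpha'z+\beta$. Replace $B$ and $q$ by
$$\begin{pmatrix}B&-\alpha\\ \alpha'&0\end{pmatrix},\qquad\begin{pmatrix}q\\ \beta\end{pmatrix},$$
and set the new variable to zero. The new slack is the desired function, and semi-definiteness and skew symmetry are preserved. Do this $u$ times.

**LEMMA 3:** *Let a matching with positive weights $c$ be given, and let $Z$ be disjoint from $S$. Assume that the rows of $A_Z$ are independent and that $A_{S\cup Z}$ has rank $n$. If $A_S'J(c)A_S-C$ has an isotropic subspace $W\subset L_Z$, then (1) is contained in a host of order*
$$m+n+2-(2\dim W-\dim L_Z).\tag{6}$$
*The host is skew symmetric if $C=0$. If the constraint set of (1) is bounded, the dropped coordinates can be made nonnegative on it.*

PROOF: Let $d=\dim L_Z-\dim W$, and let $\mu_1,\dots,\mu_d$ be linear forms which cut $W$ out of $L_Z$. A quadratic form that vanishes on $W$ lies in the ideal generated by the equations of $W$. Hence (5) holds for suitable linear forms $\lambda_j$ and $\nu_t$.

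Form the pairs $(2c_{ij}g_i,\,g_j)$ for the matching, $(g_j,\lambda_j)$ for $j\in Z$, and $(\mu_t,\nu_t)$. The sum of their products is $f-\psi$, where $\psi$ is affine. Adjoin the pair $(1,\psi)$, and apply Lemma 2 with the remaining $g_i$ as the further functions. There are $m+n+|Z|+2d+2$ functions in all, so the order is $m+|Z|+2d+2$. Since $|Z|=n-\dim L_Z$, this equals (6).

In the bounded case, add large constants to $\lambda_j,\mu_t,\nu_t$ before defining $\psi$, and then add a large constant to $\psi$.

Taking the matching empty and $Z$ to index $n$ independent rows gives order $m+n+2$. This will be called the *trivial host*.

To do better, it suffices to work in a space of low dimension. Let $A$ be in general position and let $1\le\ell\le\min(m,n)$. Define a space $U$ and linear forms $v_i$ on it as follows.

(a) If $m\ge n$, let $U=L_Z$, where $Z$ consists of the first $n-\ell$ indices. For the other indices put $v_i(x)=a_i'x$.

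(b) If $m<n$, let $U$ be the set of $y\in R^{m+n}$ with $A'y=0$ whose first $m-\ell$ components vanish. For the other indices put $v_i(y)=y_i$.

In both cases $\dim U=\ell$, there are $M=\max(m,n)+\ell$ forms, and every $\ell$ of them are independent. Call this the *reduced system* of dimension $\ell$.

A matching of the $v_i$ *spans positively* on a subspace $W\subset U$ if every quadratic form on $W$ is a combination, with all coefficients positive, of the products $v_iv_j$ over its pairs.

**LEMMA 4:** *Suppose a matching in the reduced system of dimension $\ell$ spans positively on a subspace of dimension $r$, where $r(r+1)\ge\ell$. Then Lemma 3 yields a host of order at most $m+n+2-(2r-\ell)$.*

PROOF: Call the subspace $W$. The matching has $k\ge r(r+1)/2$ pairs, so $2k\ge\ell$.

In case (a), choose the weights so that $x'A_S'J(c)A_Sx=x'Cx$ on $W$. Since $|S|+|Z|\ge n$, Lemma 3 applies directly.

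In case (b), let $Z$ consist of the indices which are neither in $S$ nor among the first $m-\ell$. Then $|Z|=n+\ell-2k\le n$ and $|S|+|Z|\ge n$. So $A_S$ maps $L_Z$ bijectively onto a subspace $L\subset R^{2k}$ of dimension $2k-\ell$.

Restriction to the components in $S$ is injective on $U$; identify $U$ and $W$ with their images. For $x\in L_Z$ and $y\in U$, the relation $y'Ax=0$ reduces to $y_S'A_Sx=0$. By dimension, $U=L^\perp$.

Choose a symmetric matrix $\tilde C$ of order $2k$ with $x'A_S'\tilde CA_Sx=x'Cx$ on $L_Z$. Consider the restriction to $W$ of the form with matrix
$$\big(I-tJ(\gamma)\tilde C\big)^{-1}J(\gamma).$$
At $t=0$ it is linear in $\gamma$. By hypothesis this linear map is onto and vanishes at some $\gamma^0>0$. The implicit function theorem gives, for each small $t>0$, weights $\gamma>0$ near $\gamma^0$ at which the restriction vanishes. Put
$$c=1/(t\gamma),\qquad K=J(c)-\tilde C .$$
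For small $t$ the form of $K$ is split. Also $K^{-1}=t(I-tJ(\gamma)\tilde C)^{-1}J(\gamma)$, so $W$ is isotropic for $K^{-1}$.

Thus $K^{-1}W$ is isotropic for $K$ and has dimension $r$. By Witt's theorem it lies in an isotropic subspace $T$ of dimension $k$. It also lies in $V=K^{-1}U$, which is the $K$-orthogonal complement of $L$ and has dimension $\ell$. Now $T\cap L$ is the $K$-orthogonal complement of $T+V$, so
$$\dim(T\cap L)\ge 2k-(k+\ell-r)=k-\ell+r .$$
Apply Lemma 3 to the preimage of $T\cap L$ in $L_Z$. Since $2(k-\ell+r)-(2k-\ell)=2r-\ell$, the stated bound follows.

## IV. The Upper Bounds

It remains to find matchings which span positively. The *depth* of a subspace $W\subset U$ is the least number of the forms $v_i$ that are positive at a nonzero point of $W$. The next proof adapts Bárány's exchange argument for the colorful Carathéodory theorem [3].

**LEMMA 5:** *If $W$ has dimension $r\ge1$ and depth at least $2r(r+1)$, some matching spans positively on $W$.*

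PROOF: Let $D=r(r+1)/2$, so that the depth is at least $4D$. Regard the restrictions of the $v_i$ to $W$ as vectors in $R^r$. Regard quadratic forms as symmetric matrices with the trace inner product. The inner product of a matrix $G$ with the form $v_iv_j$ is then $v_i'Gv_j$.

Suppose at most $4D-2$ indices have been used, and let $G\ne0$ be symmetric. At each nonzero point at least two unused forms are positive. In particular the unused vectors span $R^r$, so $Gv_j\ne0$ for some unused $j$. Taking $Gv_j$ as the point gives

(7) $v_i'Gv_j>0$ for some distinct unused indices $i$ and $j$.

Apply (7) repeatedly, with $G$ orthogonal to the products already chosen. This produces $D$ disjoint pairs whose products form a basis of the quadratic forms. Let $H$ be the negative of their sum.

Among all matchings of the remaining indices, take one whose products generate a cone nearest to $H$. Let $H^*$ be the nearest point, and suppose $G=H-H^*\ne0$. Then $H^*$ is a nonnegative combination of products orthogonal to $G$, and by Carathéodory's theorem at most $D-1$ of them are needed. Discard the others. At most $2D+2(D-1)$ indices are now in use, so (7) supplies a new pair. Adding a small multiple of its product to $H^*$ brings it nearer to $H$, a contradiction.

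Hence $H$ is a positive combination of the products of a second matching, disjoint from the first. The products of the two matchings together span the quadratic forms, and they have a vanishing combination with all coefficients positive. So the union of the two matchings spans positively.

Subspaces of large depth are supplied by three known theorems.

(F) (Forster [7].) If every $\ell$ of $M\ge\ell$ vectors in $R^\ell$ are independent, then an invertible linear map followed by normalization turns them into unit vectors $u_i$ with $\sum u_iu_i'=(M/\ell)I$.

(B) (The Brascamp–Lieb inequality in Ball's form [2].) If the $u_i$ are unit vectors, $\gamma_i>0$, and $\sum\gamma_iu_iu_i'=I$, then for nonnegative integrable functions $\varphi_i$,
$$\int_{R^\ell}\prod\varphi_i(u_i'x)^{\gamma_i}\,dx\le\prod\Big(\int_R\varphi_i\Big)^{\gamma_i}.$$

(S) (Szarek and Tomczak-Jaegermann, after Kashin; see [10], Theorem 6.1.) Suppose a norm on $R^\ell$ satisfies $\|x\|\le|x|$, and its unit ball has at most $\beta^\ell$ times the volume of the Euclidean unit ball. Then for $1\le j<\ell$ there is a subspace of codimension $j$ on which $\|x\|\ge(4\pi\beta)^{-\ell/j}|x|$.

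**LEMMA 6:** *Let $\theta=(12\pi)^{-4}$. A reduced system of dimension $\ell\ge2$ has*

*(a) a subspace of dimension $\ell-1$ and depth at least $M/(4\ell)$;*

*(b) a subspace of dimension between $3\ell/4-2$ and $\ell-1$, and depth at least $\theta^2M/4$.*

PROOF: The transformation in (F) does not affect depth, so assume $v_i(x)=u_i'x$. Write $y_i=u_i'x$, and let $\operatorname{av}$ denote the average over $i$. Then $\operatorname{av}y_i^2=|x|^2/\ell$.

Suppose that $x\ne0$, that $\sum y_i=0$, and that
$$\operatorname{av}|y_i|\ge\eta\,(\operatorname{av}y_i^2)^{1/2}.\tag{8}$$
Let $\delta$ be the fraction of the $y_i$ which are positive. By the Cauchy–Schwarz inequality,
$$\tfrac12\operatorname{av}|y_i|=\operatorname{av}\max(y_i,0)\le\delta^{1/2}(\operatorname{av}y_i^2)^{1/2}.$$
Hence $\delta\ge\eta^2/4$.

Let $\Pi$ be a hyperplane on which $\sum y_i=0$. Since $|y_i|\le|x|$, inequality (8) always holds with $\eta=\ell^{-1/2}$. So $\Pi$ satisfies (a).

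For (b), put $\|x\|=\sqrt\ell\operatorname{av}|y_i|$, which is at most $|x|$. Apply (B) with $\gamma_i=\ell/M$ and $\varphi_i(t)=e^{-|t|}$. It gives $\int e^{-\sqrt\ell\,\|x\|}dx\le2^\ell$, so the unit ball of the norm has volume at most $(2\sqrt\ell)^\ell/\ell!$. The Euclidean unit ball contains a cube of volume $(2/\sqrt\ell)^\ell$. The ratio of the two volumes is therefore at most $\ell^\ell/\ell!\le3^\ell$.

By (S) with $j=\lceil\ell/4\rceil$, inequality (8) holds with $\eta=\theta$ on a subspace of dimension at least $3\ell/4-1$. Intersect that subspace with $\Pi$.

**THEOREM 2:** *Let $A$ be in general position, and let $\kappa=\theta/8$. For all $C$, $p$ and $b$,*
$$\sigma\ge\kappa\tau-7 .$$
*If in addition $\max(m,n)\ge8\min(m,n)^3$, the least order of a host lies between $\max(m,n)$ and $\max(m,n)+4$.*

PROOF: Let $\ell=\min(m,n,\lfloor\theta\sqrt{m+n}/4\rfloor)$, so that $\ell\ge2\kappa\tau-1$. It suffices to find a host which saves at least $\ell/2-6$. For $\ell\le8$ the trivial host does so.

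For $\ell>8$, take the subspace of Lemma 6(b), of dimension $r$, say. Then $\ell/2<r<\ell$. Its depth is at least
$$\theta^2M/4\ge\theta^2(m+n)/8\ge2\ell^2\ge2r(r+1).$$
By Lemmas 5 and 4 there is a host which saves at least $2r-\ell-2\ge\ell/2-6$.

For the second assertion take $\ell=\min(m,n)$. If $\ell=1$, use the trivial host. Otherwise the subspace of Lemma 6(a) has dimension $r=\ell-1$ and depth at least $2\ell^2$. Lemmas 5 and 4 give a host of order at most $m+n-\ell+4$. The lower bound is the first statement of Theorem 1.

The bound $\tau$ of Theorem 1 cannot be lowered by more than an additive constant, whatever $m$ and $n$ may be.

**THEOREM 3:** *For each $m$, $n$ and $C$ there is a nonempty open set of matrices $A$ on which $\sigma\ge\tau-5$ for all $p$ and $b$.*

PROOF: If $\tau\le3$, use the trivial host. Otherwise let $\rho$ be whichever of $\lfloor\tau\rfloor-1$ and $\lfloor\tau\rfloor-2$ makes $n-\rho$ even. Let $k=\lfloor(m+n)/2\rfloor$. Then
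$$\rho(\rho+1)/2+1\le k,\qquad n+\rho\le2k .$$

Define $k$ pairs of linear forms in variables $\xi_1,\dots,\xi_\rho$. Take the pairs $(\xi_i,\xi_j)$ for $i\le j$, the pair $(\sum\xi_i,\,-\sum\xi_i)$, and as many pairs $(0,0)$ as are needed. Give the pairs $(\xi_i,\xi_j)$ with $i<j$ the weight 2, and all others the weight 1. Call these weights $c^0$.

The $2k$ forms embed $R^\rho$ as a subspace $R\subset R^{2k}$ which is isotropic for $J(c^0)$. Their products span the quadratic forms on $R$. The $J(c^0)$-orthogonal complement of $R$, taken modulo $R$, is split of dimension $2k-2\rho\ge n-\rho$. So this complement contains a split subspace $V$ of dimension $n-\rho$. Choose $A^0$ so that $A^0_S$ maps $R^n$ onto $R\oplus V$, and split $R^n$ correspondingly.

Consider the form $A_S'J(c)A_S-tC$ for $(A,c,t)$ near $(A^0,c^0,0)$. At that point its $V$-block is split and its other blocks vanish. The Schur complement of the $V$-block is therefore smooth nearby and vanishes at that point. Its derivative there with respect to $c$ is onto, because the products span.

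By the implicit function theorem, for every $(A,t)$ near $(A^0,0)$ some $c>0$ makes the Schur complement zero. The form then has an isotropic subspace of dimension $\rho+(n-\rho)/2$. Fix a small $t>0$, and apply Lemma 3 with weights $c/t$ and $Z$ empty. The host saves at least $\rho-2\ge\tau-5$.

For random data the small constant of Theorem 2 can be replaced by nearly one half.

**THEOREM 4:** *Let $\epsilon>0$, and let $A$ have independent standard normal entries. With probability tending to one as $m+n\to\infty$,*
$$\sigma\ge\min\Big(m,\ n,\ \sqrt{\max(m,n)/(2+\epsilon)}\Big)-3$$
*for all $C$, $p$ and $b$.*

PROOF: Let $\ell$ be the integer part of the minimum, and let $D=\ell(\ell+1)/2$. Fix in advance a matching of $k=\lfloor M/2\rfloor$ pairs in the reduced system.

In case (a), given the rows $A_Z$, the $v_i$ are independent standard normal forms on $U$. In case (b), $U$ is a uniformly distributed subspace of $R^M$, so it has the same distribution as the column space of a normal $M\times\ell$ matrix. In either case the $v_i$ may be taken to be independent standard normal vectors.

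The $k$ products are then independent and symmetrically distributed. Every $D$ of them are almost surely linearly independent, since the quadratic forms have a basis consisting of products. By Wendel's theorem [12], the probability that they lie in a common closed half-space through the origin is
$$2^{1-k}\sum_{i=0}^{D-1}\binom{k-1}{i}.$$
This tends to zero, because $k\to\infty$ and $k\ge(2+\epsilon-o(1))D$. If they lie in no such half-space, the matching spans positively on $U$. Lemma 4 with $r=\ell$ then gives a host which saves at least $\ell-2$.

Since $\max(m,n)\ge(m+n)/2$, Theorem 4 implies statement (iv) of Section I.

All the hosts in Theorems 2–4 come from Lemma 3. The results therefore have a geometric form.

**COROLLARY:** *Suppose the constraint set $P$ of (1) is an $n$-dimensional polytope on which the $g_i$ define $m+n$ distinct facets. Let $N_F$ be the least order of a program (2) whose constraint set has a face affinely isomorphic to $P$, with $z'w$ corresponding to $f$ plus a constant. Then Theorems 1–4 hold with $m+n-N_F$ in place of $\sigma$, the inequality $\sigma(\sigma+1)\le m+n$ being asserted when this quantity is nonnegative. If $C=0$, they hold also when only skew symmetric $B$ are admitted.*

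PROOF: In Lemma 3 the dropped coordinates can be made nonnegative on $P$. Then $P$ is the face on which the fixed coordinates vanish, and $B$ is skew symmetric if $C=0$.

Conversely, given such a face, fix the coordinates which vanish on it. They cut out its affine hull. Each facet of the face is defined by some coordinate, which is then a positive multiple of the corresponding $g_i$. Keep one coordinate for each facet and drop the rest. This is a containment, so Theorem 1 applies.
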